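# One-Stage Graph-Constrained Group Testing with Random Defectives: Logarithmic Bottlenecks and the Unconstrained Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies non-adaptive group testing when the $n$ items are the vertices of a graph and every pool must be connected. Each item is defective independently with probability $k/n$, where $k\sim n^\theta$ and $0<\theta<1$. The defective set must be recovered exactly with vanishing error probability. Without pooling constraints, the threshold for this task is known to be $T_0=\max\{\theta/\ln^22,(1-\theta)/\ln2\}\,k\ln n$ tests. It is shown that $(1+\epsilon)T_0$ connected pools suffice, under exhaustive decoding, on every graph in which separating two sets of size $s$ requires deleting at least $C\min\{\log_2^2(2s),\ln n\}$ vertices. Here $C$ depends only on $\theta$ and $\epsilon$. This class contains all $C\ln n$-connected graphs, as well as expanders and two-dimensional grids whose degree is a sufficiently large constant. Conversely, for each $\kappa\le\ln n$, some $\kappa$-connected graphs require $ck\ln n\cdot\exp(c\sqrt{\ln n/\kappa})$ tests, where $c=c(\theta)>0$. Hence, the vertex connectivity that guarantees an order-optimal one-stage design has order $\log n$, even though polynomially many items are defective.**

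***Index Terms*—Graph-constrained group testing, information-theoretic thresholds, non-adaptive algorithms, vertex connectivity.**

## I. Introduction

Group testing locates the defective members of a population by testing pools of items. Each test reports whether its pool contains a defective. The number of tests needed depends on the adaptivity allowed, the error criterion, and the pools that can be formed.

The first two factors are well understood when pools are arbitrary. A non-adaptive design that must succeed for every set of $k$ defectives needs a number of tests that is roughly quadratic in $k$. This falls to order $k\log n$ if one allows either a second stage, or a small error probability over a random defective set [2]. In the latter case the leading constant is known for $k\sim n^\theta$ [3].

In network tomography and related applications, a pool consists of the vertices visited by a walk in a given graph. Sihag, Tajer, and Mitra [1] carry the first route over to this setting. On a regular graph with mixing time $\varpi$ and degree $\Omega(k\varpi^2)$, their two-stage design uses $O(\varpi^2k\log(n/k)+k)$ tests. They set the second route aside, observing that a graph destroys the symmetry among items on which the probabilistic analysis relies [1, Sec. II].

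This paper develops the second route. Under the small-error criterion, one stage comes arbitrarily close to the unconstrained optimum, leading constant included, on any graph without narrow bottlenecks. The graph may mix slowly, and its degree need not grow with $k$.

### A. Related Literature

*Small-error thresholds:* Designs with a nearly constant number of tests per item were analyzed in [8]. Their performance under optimal decoding was determined in [9], and [3] proved that no non-adaptive design does better. Our decoding analysis follows [9] in treating small and large changes to the defective set separately. The designs in these works are invariant under permutations of the items, up to a division into compartments. Connected pools generally do not allow this.

*Pooling constraints:* Harvey et al. [5] introduced fault diagnosis with walks. They use a spanning tree as a backbone to which the tested items are attached, an idea that we also use. Cheraghchi et al. [4] analyzed random-walk pools in terms of the mixing time, and fully adaptive algorithms appear in [7]. Spang and Wootters [6] obtain $O(k^2\log(|E|/k))$ connected tests for defective edges in expanders. They also remark that their method matches unconstrained random tests for random failures, provided that the edge expansion is $\Omega(k)$ [6, Remark 2.6]. The non-adaptive guarantees for general graphs in [4]–[6] all require degrees that grow at least linearly in $k$. In a different line of work, the graph describes correlations among the defectives and the pools need not be connected [10], [11].

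*Connected dominating sets:* Our construction uses the reduction theorem of Hind and Oellermann [12], [14]. Following it by random sampling is the method of Cheriyan and Salavatipour [13]. Censor-Hillel, Ghaffari, and Kuhn [15] showed that $\kappa$-connected graphs have fractional packings of $\Omega(\kappa/\log n)$ connected dominating sets, and that this is tight. Lemma 1 below is a variant that permits bounded degrees by dominating each vertex only with high constant probability.

### B. Contributions

All results concern connected pools and independent defectives with $k\sim n^\theta$.

1. **Achievability.** Suppose that separating two sets of size $s$ always requires deleting $C\min\{\log_2^2(2s),\ln n\}$ vertices, with $C=C(\theta,\epsilon)$. Then one stage suffices with at most $1+\epsilon$ times the optimal number of unconstrained tests (Theorem 1).
2. **Converse.** On a strip of width $w\le\ln n$, every non-adaptive design loses a factor $\Omega(\exp(c\sqrt{\ln n/w}))$ (Theorem 2). Thus $\log n$ is the order of vertex connectivity needed to guarantee $O(k\log n)$ tests.
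3. **The exact constant.** For $\theta\le\ln2/(1+\ln2)$, the unconstrained leading constant is attainable on all $\kappa$-connected graphs if and only if $\kappa/\ln n\to\infty$ (Corollary 2).

We know of no earlier sharp leading constant for non-adaptive testing on sparse constraint graphs. Our error criterion is weaker than the zero-error criterion of [1], and our walks are chosen by the designer rather than drawn from prescribed edge weights.

## II. Preliminaries

Let $G=(V,E)$ be a graph on $n$ vertices. A nonempty set $A\subseteq V$ is *connected* if $G[A]$ is connected. We write $N[A]$ for $A$ together with its neighbors, and $h$ for the binary entropy function in nats. Fix $\theta\in(0,1)$, let $k\sim n^\theta$, and put $p=k/n$. Asymptotic statements refer to $n\to\infty$ along an arbitrary sequence of graphs.

*Definition 1 (Graph-constrained design):* A design is a list of $T$ connected sets, called pools, all fixed before testing. A pool is positive if it contains a defective vertex, and negative otherwise.

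Connected sets are exactly the vertex sets of walks, as in [4] and [1, Algorithm 1]. We do not require pools to be simple or induced paths.

*Definition 2 (Random defectives):* The defective set $\mathcal K$ contains each vertex independently with probability $p$. A decoder errs if its output differs from $\mathcal K$.

Our benchmark is

$$T_0\triangleq\max\left\{\frac{\theta}{\ln^22},\frac{1-\theta}{\ln2}\right\}k\ln n.\tag{1}$$

For a uniformly random set of $\lceil n^\theta\rceil$ defectives, every non-adaptive design with at most $(1-\epsilon)T_0$ tests succeeds with probability $o(1)$, even if its pools are arbitrary [3, Theorem 1.1].

The same holds under Definition 2. Put $n_1=\lfloor(1-\gamma)n\rfloor$ for a small $\gamma>0$. A genie picks $\lceil n_1^\theta\rceil$ defectives and $n_1-\lceil n_1^\theta\rceil$ non-defectives at random, and reveals the state of all other items. This is possible with probability $1-o(1)$, and it leaves the uniform model on $n_1$ items.

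*Definition 3 (Wide graph):* Let $\phi(s)$ be the smallest size of a set $Z$ such that $V\setminus Z$ splits into two parts, each of size at least $s$, with no edge between them. Put $\phi(s)=\infty$ if there is no such set. The graph is *$C$-wide* if

$$\phi(s)\ge C\min\{\log_2^2(2s),\ \ln n\}\qquad\text{for all integers }s\ge1.\tag{2}$$

*Definition 4 (Strip):* A strip of width $w$ is a graph whose vertices are divided into consecutive *slices*, such that every edge lies within a slice or joins consecutive slices. Each slice has $w$ vertices, except that the last has between $w$ and $2w-1$.

A strip containing all the permitted edges is $w$-connected.

## III. Graph-Constrained Pooling

The design consists of $\Theta(\log n)$ independent *layers*. A layer divides most of the vertices into *blocks*, each containing a bounded expected number of defectives. Every block has a small connected *backbone* that dominates it. Any subset of a block can then be tested together with the backbone.

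The difficulty is to make the blocks of a vertex nearly disjoint across layers. Otherwise, one crowded region of the graph could spoil all of them at once.

### A. Backbones

We use two random connected structures. Fix $\eta\in(0,1/10)$ and $\delta>0$. In both lemmas, $G$ is $C$-wide, $C$ is sufficiently large in terms of $\eta$, and $n$ is sufficiently large.

*Lemma 1 (Dominating backbone):* There is a random set $X$, either connected or empty, such that every vertex $u$ satisfies
$$\mathbb P(u\in X)\le\eta\qquad\text{and}\qquad\mathbb P(u\notin N[X])\le\eta.$$

*Lemma 2 (Thin connector):* Put $\beta=\lfloor\eta C\ln n/8\rfloor$. Let $R$ be a nonempty set such that $G[R]$ has at most $N$ components, and each component $Q$ has $|N[Q]|\ge n^\delta$. There are random sets $Y^*\subseteq Y\subseteq V$ such that $R\cup Y$ is connected with probability at least $1-1/n$, and
$$|Y^*|\le2\beta N,\qquad\mathbb P(u\in Y)\le\eta,\qquad\mathbb P(u\in Y\setminus Y^*)\le2\eta/\beta\quad\text{for all }u.$$

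*Proof:* See Appendix A for both lemmas. □

Thus, apart from a few exceptional vertices, the connector uses each vertex with probability $O(1/\log n)$.

### B. Test Matrix Construction

The *tour* of a rooted tree is its depth-first closed walk, which uses every edge twice. A segment of the tour visits a subtree. Call the vertex of this subtree nearest to the root its *top*. The segment traverses the parent edge of every other vertex of the subtree. Consequently, when a tour is cut into segments, each vertex is a non-top member of at most two of them.

From now on, $\delta\triangleq(1-\theta)/4$.

**Algorithm 1: Forming one layer.**

**Input:** $\mu\ge1$ and $\xi\in(0,1)$. Set $\eta=\xi^2/(100\mu)$ and $s=\lceil n^{2\delta}\rceil$, and take $\beta$ from Lemma 2.

1. **Pieces.** Draw $X$ from Lemma 1. If $|N[X]|<n/2$, return no blocks. Take a rooted spanning tree of $G[X]$ and attach the vertices of $N[X]\setminus X$ as leaves. Cut its tour into segments of between $s$ and $2s$ steps. Their vertex sets are the *pieces* $P_1,\dots,P_N$.
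2. **Colors.** Color the pieces independently and uniformly with $\beta$ colors. For $v\in N[X]$, let $P(v)$ be the first piece containing $v$, and let $c(v)$ be its color. Put $V_c=\{v:c(v)=c\}$. Let $R_c$ be the union of the sets $P_i\cap X$ over pieces of color $c$.
3. **Connectors.** Apply Lemma 2 to each nonempty $R_c$ to obtain $Y_c$ and $Y_c^*$, and put $\Gamma_c=R_c\cup Y_c$. If one of these sets $\Gamma_c$ is disconnected, return no blocks. *Mark* the vertices of $\Gamma_c$ that belong to $Y_c^*$ or are the top of a piece.
4. **Charges.** Take a rooted spanning tree of each $G[\Gamma_c]$. For each $v\in V_c$, attach a new leaf representing $v$ to a vertex of $\Gamma_c\cap N[v]$. In the tour, charge $p/\mu$ for each step into a new leaf. Charge $2p/\xi$ for each step along the parent edge of a vertex $u\in\Gamma_c$, and a further $pn^\delta$ if $u$ is marked.
5. **Blocks.** Cut each tour greedily into segments of total charge at most one. A segment defines a block $B$, consisting of the vertices whose new leaves it enters. Its backbone $H$ consists of the vertices of $\Gamma_c$ that it visits.

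Write $B(v)$ and $H(v)$ for the block containing $v$ and its backbone. Let $D(v)$ consist of $P(v)$ and the marked vertices of $H(v)$. All three sets are empty if $v$ lies in no block.

*Lemma 3 (Layers):* Fix $\mu$, $\xi$, and $M\ge1$. If $G$ is $C$-wide and $C$ and $n$ are sufficiently large, then Algorithm 1 returns disjoint blocks with the following properties, for all $u,v\in V$.

- (L1) Each backbone is connected, $B\subseteq N[H]$, $|B|\le\mu/p$, and $|H|\le\xi/p$.
- (L2) The expected number of blocks is at most $(1+\xi)k/\mu$.
- (L3) $\mathbb P(v\text{ lies in no block})\le\xi$ and $\mathbb P(u\in H(v))\le\xi$.
- (L4) $|D(v)|\le2n^{-\delta}/p$, and $\mathbb P\big(u\in(B(v)\cup H(v))\setminus D(v)\big)\le1/(M\ln n)$.

*Proof:* See Appendix B. □

**Algorithm 2: Forming the tests.**

**Input:** $a>0$, $\gamma\in(0,1/10)$, an integer $m\ge2$, and $\xi$.

1. Draw $\Delta=\lceil a\ln n\rceil$ independent layers with $\mu=(1-\gamma)m\ln2$.
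2. In every block, give each vertex an independent uniform label in $\{1,\dots,m\}$.
3. For every block $B$ with backbone $H$, and every label $i$, test the pool $H\cup\{v\in B:v\text{ has label }i\}$.

By (L1), these pools are connected and have $O(n/k)$ vertices. Call a block *good* if its backbone contains no defective and $|B\cap\mathcal K|\le m\ln2$.

*Lemma 4 (Good blocks):* Fix $a$ and $\gamma$. For every sufficiently large $m$, there are $\xi\le\gamma$ and $C$ such that the following holds on $C$-wide graphs. With probability $1-O(1/n)$, every vertex lies in at least $(1-\gamma)\Delta$ good blocks.

*Proof:* See Appendix B. □

## IV. Algorithms and Main Results

### A. Wide Graphs

We consider two standard decoders [2]. The *smallest satisfying set* (SSS) decoder returns a smallest set that would produce the observed outcomes. The *COMP* decoder returns all vertices that occur in no negative pool.

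*Theorem 1 (One-stage group testing):* For every $\theta\in(0,1)$ and $\epsilon>0$, there is a constant $C$ such that $C$-wide graphs admit non-adaptive designs of connected pools with the following guarantees under Definition 2.

1. A design with at most $(1+\epsilon)T_0$ tests has error probability $o(1)$ under SSS decoding.
2. A design with at most $(1+\epsilon)k\ln n/\ln^22$ tests has error probability $o(1)$ under COMP decoding.

*Proof:* See Appendix C. □

*Remark 1 (Optimality):* No design with $(1-\epsilon)T_0$ tests succeeds, even on the complete graph. We do not give an efficient implementation of the decoder in part 1. The decoder in part 2 runs in time linear in the size of the design, and its number of tests matches the COMP guarantee for the unconstrained design of [8].

*Remark 2 (Fixed number of defectives):* Part 1 also holds for a uniformly random defective set of any size at most $k$. Its proof bounds the probability that some $\mathcal K'\ne\mathcal K$ with $|\mathcal K'|\le|\mathcal K|$ gives the same outcomes. This event is increasing in $\mathcal K$, since a new vertex can be added to both sets. It therefore suffices to apply the theorem with mean $k+k^{2/3}$.

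*Corollary 1 (Graph families):* The guarantees of Theorem 1 hold on the following graphs, where $C=C(\theta,\epsilon)$.

1. Graphs with vertex connectivity at least $C\ln n$.
2. Regular graphs of degree $d\ge8$ and conductance $\Phi$, provided that $\Phi d\ge2C\log_2^2d$.
3. Grids $[L]\times[w]$ with $\ln n\le w\le L$, in which vertices of a common row or column are adjacent when their distance is at most a fixed $r\ge7C$.

*Proof:* See Appendix E. □

*Remark 3 (Connection to random-walk pooling):* The regular graphs covered by [1, Theorem 1] have $d=\Omega(k\varpi^2)$, and $\Phi\ge1/(4\varpi)$ by the bottleneck bound on mixing times [19]. They satisfy part 2 for every $C$ once $n$ is large. On these graphs, passing to the small-error criterion removes both the second stage and the factor $\varpi^2$. Part 2 also covers expanders of large constant degree, for which the degree condition in [1] permits only a bounded number of defectives.

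### B. Narrow Graphs

A strip contains short stretches with unusually many defectives. A connected pool must either end in such a stretch or pass through it. Few pools can do the former, and those doing the latter are almost always positive. The next theorem quantifies the resulting loss.

*Theorem 2 (Converse):* Under Definition 2, the following hold for all non-adaptive designs of connected pools and all decoders.

1. There is $c=c(\theta)>0$ such that, for large $n$, the error probability on any strip of width $w\le\ln n$ is at least $1/2$ whenever
$$T\le c\,k\ln n\cdot\exp\left(c\sqrt{\frac{\ln n}{w}}\right).\tag{3}$$
2. Fix $C\ge1$. On any strip of width $\lceil C\ln n\rceil$, vanishing error probability requires
$$T\ge\left(1+\frac{\theta}{48C}-o(1)\right)k\log_2\frac nk.\tag{4}$$

*Proof:* See Appendix D. □

*Corollary 2 (Connectivity threshold):* Consider non-adaptive designs of connected pools with vanishing error probability under Definition 2.

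1. There is $C_\theta$ such that $O(k\log n)$ tests suffice on every graph of connectivity at least $C_\theta\ln n$. If $\kappa=o(\ln n)$, some $\kappa$-connected graphs need $\omega(k\log n)$ tests.
2. If $\kappa/\ln n\to\infty$, then $(1+o(1))T_0$ tests suffice on every $\kappa$-connected graph.
3. If $\theta\le\ln2/(1+\ln2)$, the conclusion of part 2 holds only when $\kappa/\ln n\to\infty$.

*Proof:* Apply Corollary 1, and apply Theorem 2 to strips with all permitted edges. For part 3, pass to a subsequence on which $\kappa\le C\ln n$, and note that $T_0\sim k\log_2(n/k)$ in this range of $\theta$. □

*Remark 4 (Grids):* The same transition occurs at bounded degree. A grid as in Corollary 1 with $w$ rows is a strip of width $rw$. For large fixed $r$, it admits $(1+\epsilon)T_0$ tests when $\ln n\le w\le L$, and it needs $\omega(k\log n)$ tests when $w=o(\ln n)$.

## V. Conclusions

For independent defectives with $k\sim n^\theta$, connected pools come within a factor $1+\epsilon$ of the unconstrained non-adaptive threshold on every graph satisfying (2) with a suitable constant. Strips show that the term $\ln n$ in (2) cannot be replaced by anything of smaller order.

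Several questions remain. We have not shown that the square in (2) is necessary, and we have no upper bound matching (3) when $\kappa=o(\ln n)$. Efficient decoding with $(1+\epsilon)T_0$ tests, and achievability with simple paths, are also left open.

## Appendix A
## Auxiliary Results and Proofs of Lemmas 1 and 2

A hypergraph is *$\kappa$-edge-connected* if, for every division of its nodes into two nonempty classes, at least $\kappa$ hyperedges meet both classes.

*Lemma 5 (Links):* Suppose that $G[X]$ has at least two components, and that no set of fewer than $\kappa$ vertices of $V\setminus X$ separates two of them. Then there are disjoint connected subsets of $V\setminus X$, called *links*, with the following property. Take the components as nodes, and let each link define the hyperedge of components adjacent to it. This hypergraph is $\kappa$-edge-connected, and every hyperedge has at least two nodes.

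*Proof:* We use the following theorem [12], [14, Theorem 1.3]. Suppose that every two terminals of a graph are joined by at least $\kappa$ paths sharing no edge or non-terminal. Then any edge between two non-terminals can be either deleted or contracted without losing this property.

Contract each component of $G[X]$ to a terminal. The hypothesis of the theorem holds by Menger's theorem. Apply it until no edge joins two non-terminals. Each remaining non-terminal represents a connected subset of $V\setminus X$, and these subsets are disjoint.

Given two classes of terminals, take $\kappa$ of the paths between a terminal of each class. Every such path uses a different non-terminal adjacent to both classes. Finally, discard the subsets adjacent to fewer than two terminals. □

The next lemma is a standard sampling estimate.

*Lemma 6 (Sampling):* In a $\kappa$-edge-connected hypergraph with at most $n$ nodes, keep each hyperedge independently with probability $q$. For an integer $j\ge1$, the result fails to be $j$-edge-connected with probability at most $2^jne^{-q\kappa/4}$.

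*Proof:* Let the hyperedges arrive at independent exponential times of mean one, and let $M_t$ be the number of components at time $t$. A hyperedge meeting $r_e\ge2$ components reduces $M_t$ by $r_e-1\ge r_e/2$. If $M_t\ge2$, the sum of $r_e$ over these hyperedges is at least $\kappa M_t$. Hence $\mathbb E[M_t-1]\le ne^{-\kappa t/2}$.

Taking $t=q/2$ shows that a sample at rate $q/2$ is disconnected with probability at most $ne^{-q\kappa/4}$. If the sample at rate $q$ has a cut of size less than $j$, then a further sample of it at rate $1/2$ is disconnected with probability at least $2^{-j}$. The bound follows. □

Put $i_*=\lceil\sqrt{\ln n}\rceil-1$. By (2),

$$\phi(2^i)\ge C(i+1)^2\quad(0\le i<i_*),\qquad\phi(2^{i_*})\ge C\ln n.\tag{5}$$

*Proof of Lemma 1:* Let $X_0$ contain each vertex independently with probability $\eta/4$. Every degree is at least $\min\{\phi(1),n-1\}\ge C$. Thus a given vertex is outside $N[X_0]$ with probability at most $e^{-\eta C/4}$.

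We construct $X_1,\dots,X_{i_*}$ so that each $X_i$ is empty, is connected, or has only components of size at least $2^i$. In the first two cases, put $X_{i+1}=X_i$. Otherwise, (5) allows us to apply Lemma 5 with $\kappa=C(i+1)^2$. Keep each link independently with probability
$$q_i=\frac\eta6(i+1)^{-3/2}.$$
Let $X_{i+1}$ consist of the kept links and the components of $X_i$ adjacent to them. Every new component contains at least two old ones, so the size condition is maintained. A given old component is discarded with probability at most $\exp(-\eta C\sqrt{i+1}/6)$.

If $X_{i_*}$ is connected or empty, put $X=X_{i_*}$. Otherwise, apply Lemma 5 with $\kappa=C\ln n$, and add each link with probability $\eta/4$. Let $X$ be the resulting set if it is connected, and let $X=\varnothing$ if not. By Lemma 6, the latter has probability at most $2n^{1-\eta C/16}$.

The links in any one step are disjoint, so $\mathbb P(u\in X)\le\eta/2+\sum_iq_i\le\eta$. Following one vertex of $X_0\cap N[u]$ through the construction gives
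$$\mathbb P(u\notin N[X])\le e^{-\eta C/4}+\sum_{i\ge0}e^{-\eta C\sqrt{i+1}/6}+2n^{1-\eta C/16}.$$
This is at most $\eta$ for large $C$. □

*Proof of Lemma 2:* If $R$ is connected, take $Y=\varnothing$. Otherwise, suppose that fewer than $C\ln n$ vertices outside $R$ separate two of its components. Both sides of the separation then have at least $n^\delta-C\ln n\ge2^{i_*}$ vertices, contrary to (5). So Lemma 5 applies with $\kappa=C\ln n$.

Keep each link with probability $\eta$. By Lemma 6, the kept hypergraph is $\beta$-edge-connected except with probability $n^{1-\eta C/8}\le1/n$. In the exceptional case take $Y=\varnothing$.

For each kept link, take a spanning tree and attach one new leaf for each adjacent component. Order these new leaves cyclically by a depth-first traversal. The paths between consecutive leaves use every tree edge at most twice. Regard each path as an edge between the two corresponding components. Each hyperedge is thereby replaced by a cycle, so the resulting multigraph is $2\beta$-edge-connected. By the theorem of Nash-Williams and Tutte, every $2\beta$-edge-connected multigraph has $\beta$ edge-disjoint spanning trees [16].

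Fix such trees. Together they use at most $\beta N$ paths. Within the tree of each link, form the union of these paths, and call a vertex *branching* if it has degree at least three in this union. A forest has no more branching vertices than leaves, so there are at most $2\beta N$ branching vertices in total. Every other vertex of a link lies on at most two of the paths.

Choose one of the $\beta$ spanning trees uniformly. Let $Y$ be the union of the interiors of its paths, and let $Y^*$ be the set of branching vertices in $Y$. Then $R\cup Y$ is connected. A vertex can belong to $Y$ only if its link is kept, which has probability $\eta$. Given the kept links, a non-branching vertex belongs to $Y$ with probability at most $2/\beta$. □

## Appendix B
## Proofs of Lemmas 3 and 4

*Proof of Lemma 3:* There are $N\le2n/s$ pieces, and $s/2\le|P_i|\le2s+1$. The vertices outside $X$ are leaves of the tree in Step 1, so $P_i\cap X$ is connected and dominates $P_i$. Hence $V_c\subseteq N[R_c]$. Also, every component $Q$ of $G[R_c]$ has $|N[Q]|\ge s/2\ge n^\delta$. Thus Steps 3 and 4 are well defined.

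*Property (L1).* Each $v\in V_c$ is represented by one new leaf, which is entered once. The blocks are therefore disjoint. Removing the new leaves from the subtree of a segment leaves a connected set $H$ that dominates $B$. The charges give $|B|\le\mu/p$ and $|H|\le\xi/(2p)+1\le\xi/p$. They also show that $H$ has at most $n^{-\delta}/p+1$ marked vertices.

*Property (L2).* Every step has charge $o(1)$. So the number of segments is at most $\beta$ plus $1+o(1)$ times the total charge.

Each vertex is a non-top member of at most two pieces, which gives $\sum_c|R_c|\le2|X|+N$. Lemma 2 gives $\mathbb E\sum_c|Y_c|\le2\eta n+2\beta^2N$. Hence $\mathbb E\sum_c|\Gamma_c|\le4\eta n+o(n)$. Summed over colors, the number of marked vertices is at most $3\beta^2N$. The expected total charge is therefore at most
$$\frac k\mu+\frac{4p}{\xi}\big(4\eta n+o(n)\big)+6pn^\delta\beta^2\cdot\frac{2n}{s}=\frac k\mu\big(1+0.16\,\xi+o(1)\big).$$

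*Property (L3).* By Markov's inequality, $\mathbb P(|N[X]|<n/2)\le2\eta$. Thus $v$ lies in no block with probability at most $3\eta+\beta/n\le\xi$. Since $H(v)\subseteq X\cup Y_{c(v)}$, we also have $\mathbb P(u\in H(v))\le2\eta\le\xi$.

*Property (L4).* As $n^{-\delta}/p\sim n^{3\delta}$, we have $|D(v)|\le2s+2+n^{-\delta}/p\le2n^{-\delta}/p$. If $u\in(B(v)\cup H(v))\setminus D(v)$, then one of three events occurs.

1. The pieces $P(u)$ and $P(v)$ are different and have the same color. This has probability at most $1/\beta$.
2. The vertex $u$ is outside $P(v)$, is not the top of any piece, and lies in a piece of color $c(v)$. Such a vertex lies in at most two pieces, so this has probability at most $2/\beta$.
3. We have $u\in Y_{c(v)}\setminus Y^*_{c(v)}$. This has probability at most $2\eta/\beta$.

The total is at most $4/\beta$, which is at most $1/(M\ln n)$ for large $C$. □

For Lemma 4 we use Finner's inequality [17], in the manner of tail bounds for read-$k$ families [18]. Let $(x_u)$ be independent random variables. Let $g_\omega\ge0$ depend only on $(x_u)_{u\in A_\omega}$, where $\omega$ ranges over a finite set. If weights $\alpha_\omega\ge0$ satisfy $\sum_{\omega:u\in A_\omega}\alpha_\omega\le1$ for every $u$, then

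$$\mathbb E\prod_\omega g_\omega^{\alpha_\omega}\le\prod_\omega(\mathbb Eg_\omega)^{\alpha_\omega}.\tag{6}$$

*Proof of Lemma 4:* Fix $v$, put $L=\lceil3/\delta\rceil$, and index the layers by $r$. We show that each of four statements fails with probability $O(n^{-2})$.

1. The vertex $v$ lies in no block in at most $\gamma\Delta/4$ layers.
2. Every vertex belongs to $H_r(v)$ for at most $\gamma\Delta/(4L)$ values of $r$.

Among $\Delta$ independent events of probability at most $\xi$, at least $\rho\Delta$ occur with probability at most $(2\xi^\rho)^\Delta$. For fixed $\rho>0$ and small enough $\xi$, this is at most $n^{-3}$. Both statements now follow from (L3), using a union bound for the second.

3. The set $\bigcup_rD_r(v)$ contains fewer than $L$ defectives.

This set is independent of $\mathcal K$. By (L4), the statement fails with probability at most $(2\Delta n^{-\delta})^L\le n^{-2}$.

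For a possible layer $\omega$, define $f_\omega(\mathcal K)=1$ if $H(v)\setminus D(v)$ contains a defective, or if $B(v)\setminus D(v)$ contains more than $m\ln2-L$ defectives. Otherwise put $f_\omega(\mathcal K)=0$. Write $f_r$ for its value in layer $r$.

4. We have $\sum_rf_r\le\gamma\Delta/2$.

To prove this, put $\sigma=8/(\gamma a)$ and $M=2ae^\sigma$. By (L1), the expected number of defectives in a block is at most $(1-\gamma)m\ln2$. Chebyshev's inequality and (L1) thus give, for large $m$ and small $\xi$,
$$\mathbb E_{\mathcal K}f_\omega\le\frac{e^{-\sigma}}{4a}\qquad\text{for every }\omega.$$

Let $t=e^\sigma\Delta\le M\ln n$, and let $g(\mathcal K)=\sum_\omega\mathbb P(\omega)f_\omega(\mathcal K)$. The function $f_\omega$ depends only on the states of the vertices in $(B(v)\cup H(v))\setminus D(v)$. By (L4), inequality (6) applies to $g_\omega=e^{f_\omega}$ with $\alpha_\omega=t\,\mathbb P(\omega)$. Since $e^f\le1+2f$ for $f\in\{0,1\}$, it gives
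$$\mathbb Ee^{tg(\mathcal K)}\le\exp\left(\frac{te^{-\sigma}}{2a}\right)\le n.$$
The layers are independent given $\mathcal K$, so
$$\mathbb Ee^{\sigma\sum_rf_r}=\mathbb E\big(1+(e^\sigma-1)g(\mathcal K)\big)^\Delta\le\mathbb Ee^{tg(\mathcal K)}\le n.$$
By Markov's inequality, statement 4 fails with probability at most $ne^{-\sigma\gamma\Delta/2}\le n^{-3}$.

Suppose that all four statements hold. Exclude the layers in which $v$ has no block, those with $f_r=1$, and those in which $H_r(v)$ contains one of the defectives in statement 3. At most $\gamma\Delta$ layers are excluded, and in every other layer the block of $v$ is good. A union bound over $v$ completes the proof, with $C$ supplied by Lemma 3. □

## Appendix C
## Proof of Theorem 1

We first bound the information supplied by one good block.

*Lemma 7 (One block):* Throw $d\le m\ln2$ balls independently and uniformly into $m$ bins, and let $b$ specified balls be red. Let $z$ be the number of bins containing no non-red ball. Let $z'$ be the number of these bins that contain a red ball, and put $I=\ln\binom z{z'}$. For every $\gamma\in(0,1)$, there is $\lambda>0$ such that, for all sufficiently large $m$ and all $b\le d$,
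$$\mathbb Ee^{-\lambda I}\le e^{-\lambda(1-\gamma)b}.$$

*Proof:* At least $0.3m$ bins are always empty. Put $\tau=0.3e^{-10}$.

Suppose first that $b\le\tau m$. Then $I\ge z'\ln(z/z')\ge10z'$. Throw the red balls last. Each lands in an empty bin with conditional probability at least $0.3$. For $\lambda\le0.1$, it follows that
$$\mathbb Ee^{-\lambda I}\le(0.7+0.3e^{-10\lambda})^b\le(1-1.5\lambda)^b\le e^{-\lambda b}.$$

Now suppose that $b>\tau m$. Put $x=b/m$ and $y=d/m$, so that $x\le y\le\ln2$. The function $t\ln t-(1-t)\ln(1-t)$ is concave on $[1/2,1]$ and vanishes at both ends. Hence $h(t)\ge-2t\ln t$ on this interval. Taking $t=e^{-x}$ and using $e^{-y}\ge1/2$ gives

$$e^{x-y}h(e^{-x})\ge x.\tag{7}$$

The means of $z$ and $z-z'$ are $me^{x-y}+O(1)$ and $me^{-y}+O(1)$. Also, $I=z\,h(z'/z)+O(\ln m)$. By uniform continuity and (7), there is $\zeta=\zeta(\gamma)>0$ with the following property for large $m$. If $z/m$ and $(z-z')/m$ are within $\zeta$ of $e^{x-y}$ and $e^{-y}$, respectively, then
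$$I\ge m(x-\gamma\tau/2)\ge(1-\gamma/2)b.$$
By the bounded differences inequality, this condition fails with probability at most $4e^{-\zeta^2m}$. With $\lambda=\min\{0.1,\zeta^2\}$, we obtain
$$\mathbb Ee^{-\lambda I}\le5e^{-\lambda(1-\gamma/2)b}\le e^{-\lambda(1-\gamma)b}$$
for large $m$, because $b>\tau m$. □

*Parameters for part 1.* Put $a=(1+\epsilon/2)\max\{\theta/\ln2,1-\theta\}$. Choose $\gamma\in(0,1/10)$ so small that

$$(1-3\gamma)a\ge1-\theta+\gamma,\qquad a\big[(1-\gamma)\ln2-h(\gamma)\big]>\theta,\tag{8}$$

$$\frac{(1+\gamma)^2}{1-\gamma}\left(1+\frac\epsilon2\right)<1+\epsilon.\tag{9}$$

Take $\lambda$ from Lemma 7, and put $t_0=\lceil(2/\gamma)\max\{1,1/(\lambda a)\}\rceil$. Next choose $m$ large enough for Lemmas 4 and 7, and so that

$$0.3m>t_0,\qquad\gamma a\ln(0.3m)\ge t_0+2.\tag{10}$$

Finally, take $\xi$ and $C$ from Lemma 4, and run Algorithm 2. Condition on $\mathcal K$ and the layers. With probability $1-o(1)$, the conclusion of Lemma 4 holds and $|\mathcal K|\le2k$. Assume both. Only the labels remain random.

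*Reduction to clusters.* For $R\subseteq\mathcal K$ and a good block $B$, regard $\mathcal K\cap B$ as balls, the labels as bins, and $R\cap B$ as the red balls. Define $z_B$, $z'_B$, and $I_B$ as in Lemma 7, and put
$$I(R)=\sum_{B\text{ good}}I_B.$$

Suppose that some $\mathcal K'\ne\mathcal K$ with $|\mathcal K'|\le|\mathcal K|$ gives the same outcomes as $\mathcal K$. Then $R=\mathcal K\setminus\mathcal K'$ is nonempty. Let $A$ consist of the vertices of $\mathcal K'\setminus\mathcal K$ that share a good block with a vertex of $R$. We have $|A|\le|R|$. By (L1), the number of possible sets $A$ for a given $R$ is at most $\Lambda^{|R|}$, where
$$\Lambda=e\Delta\mu/p=n^{1-\theta+o(1)}.$$

Every good block has a negative pool, so $\mathcal K'$ avoids its backbone. Consequently, $\mathcal K'$ and $\mathcal K$ use the same set of labels in that block. Consider a good block $B$ that meets $R$. Among the $z_B$ labels unused by $(\mathcal K\setminus R)\cap B$, the set $A\cap B$ must use exactly the $z'_B$ labels used by $R\cap B$.

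Given the labels of $\mathcal K$, all $z'_B$-subsets of these $z_B$ labels are equally likely to be the one used by $A\cap B$. The requirement therefore has probability at most $e^{-I_B}$, independently across blocks. Thus the conditional error probability is at most $\sum_{R\ne\varnothing}\Lambda^{|R|}e^{-I(R)}$.

Join two defectives if they share a good block, and call a connected set in this auxiliary graph a *cluster*. The graph has maximum degree at most $\Delta m$, so it has at most $n(e\Delta m)^t$ clusters of size $t$. A good block meets at most one component of $R$, so $I(R)$ is additive over these components. The conditional error probability is therefore at most $e^\Sigma-1$, where

$$\Sigma=\sum_{R\text{ a cluster}}\Lambda^{|R|}e^{-I(R)}.\tag{11}$$

We show that $\Sigma=o(1)$ with probability $1-o(1)$ over the labels of $\mathcal K$.

*Large clusters.* Let $|R|=t\ge t_0$. Lemma 4 gives $\sum_{B\text{ good}}|R\cap B|\ge(1-\gamma)\Delta t$. By Lemma 7 and independence across blocks, $\mathbb Ee^{-\lambda I(R)}\le e^{-\lambda(1-\gamma)^2\Delta t}$. Hence
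$$\mathbb P\big(I(R)<(1-3\gamma)\Delta t\big)\le e^{-\lambda\gamma\Delta t}\le n^{-2t/t_0}.$$
The sum of these probabilities over all large clusters is $n^{-1+o(1)}$. If none of the events occurs, then (8) bounds the contribution of large clusters to (11) by
$$\sum_{t\ge t_0}n\cdot n^{-(\gamma-o(1))t}=o(1),$$
since $\gamma t_0\ge2$.

*Small clusters.* Call a defective *alone* in a block if no other defective in that block has its label. In a good block this has probability at least $(1-1/m)^{m\ln2-1}\ge1/2$. By Lemma 4 and (8), a given defective is alone in at most $\gamma\Delta$ good blocks with probability at most
$$2^{-(1-\gamma)\Delta}e^{h(\gamma)\Delta}=o(1/k).$$
So with probability $1-o(1)$, every defective is alone in more than $\gamma\Delta$ good blocks.

In that case, each cluster $R$ with $|R|<t_0$ has at least $\gamma\Delta$ good blocks with $1\le z'_B<t_0<z_B$. Each of them has $I_B\ge\ln z_B\ge\ln(0.3m)$. By (10), $I(R)\ge(t_0+2)\ln n$. As $e\Delta m\Lambda\le n$ for large $n$, the small clusters contribute at most $t_0/n$ to (11). Thus SSS has error probability $o(1)$.

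*Number of tests.* By (L2), the expected number of tests is at most
$$\frac{1+\gamma}{1-\gamma}\cdot\frac{\Delta k}{\ln2}.$$
By Markov's inequality, the actual number is at most $1+\gamma$ times this bound with probability at least $\gamma/(1+\gamma)$. By (9), it is then at most $(1+\epsilon)T_0$ for large $n$. Conditioning on this event increases the error probability by at most a constant factor. Some fixed design therefore satisfies part 1.

*Part 2.* Take $a=(1+\epsilon/2)/\ln2$. Choose $\gamma$ to satisfy (9) and $a(1-\gamma)\ln\frac1{1/2+\gamma}>1$. For large $m$, the pool of a non-defective vertex in a good block is negative with probability at least $(1-1/m)^{m\ln2}\ge1/2-\gamma$. Given the conclusion of Lemma 4, that vertex occurs in no negative pool with probability at most
$$(1/2+\gamma)^{(1-\gamma)\Delta}=o(1/n).$$
A union bound shows that COMP succeeds with probability $1-o(1)$. The tests are counted as above. □

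## Appendix D
## Proof of Theorem 2

A *window* is a union of $\ell$ consecutive slices, not including the last slice. In this appendix, $\mu=\ell wp$ denotes its expected number of defectives.

*Lemma 8 (Crowded windows):* Let $\pi=\mathbb P(\mathrm{Bin}(\ell w,p)=j)$, where $0<j<\ell w$. Suppose that $\pi k/\mu\to\infty$. On a strip of width $w$, any design with $T$ connected pools and any decoder satisfy

$$\mathbb P(\text{success})\le\frac{(1+o(1))\,T\mu J/k+\ln2}{\ln\binom{\ell w}{j}}+o(1),\tag{12}$$

where
$$J=\min\left\{2+\frac{4e^{-j/(2w)}}{p\ell},\ \left(1+\frac4{p\ell}\right)\ln2\right\}.$$

*Proof:* Fix a window $W$ and condition on $|\mathcal K\cap W|=j$. Then $\mathcal K\cap W$ is a uniform $j$-subset of $W$, independent of $\mathcal K\setminus W$. Let $\mathcal I_W$ be the conditional entropy of the outcomes given $\mathcal K\setminus W$. By Fano's inequality,

$$\mathbb P\big(\text{success}\mid|\mathcal K\cap W|=j\big)\le\frac{\mathcal I_W+\ln2}{\ln\binom{\ell w}j}.\tag{13}$$

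A pool $P$ contributes to $\mathcal I_W$ only when $P\setminus W$ contains no defective. Its contribution is at most the *weight* $(1-p)^{|P\setminus W|}$ times the entropy of the indicator that $P\cap W$ contains a defective. Since $P$ is connected, the slices it meets form an interval. There are two kinds of windows that meet $P$.

- *Windows contained in this interval.* If the interval has $\ell+i$ slices, their total weight is at most $(i+1)(1-p)^i\le2/p$. Here $|P\cap W|\ge\ell$, so $P\cap W$ is free of defectives with probability at most $(1-1/w)^j\le e^{-j/w}$. Using $h(t)\le2\sqrt t$, the entropy is at most $\min\{\ln2,\,2e^{-j/(2w)}\}$.
- *Other windows.* Each contains an end slice of the interval, so there are at most $2\ell$. At most $\ell$ contain the whole interval. For each $i\ge1$, at most two leave exactly $i$ of its slices uncovered. Their total weight is thus at most $\min\{2\ell,\,\ell+2/p\}$, and the entropy is at most $\ln2$.

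Summing over pools gives $\sum_W\mathcal I_W\le T\ell J$. Divide the windows into $\ell$ families according to their first slice modulo $\ell$. Each family consists of $(1+o(1))k/\mu$ disjoint windows. Choose a family for which $\sum_W\mathcal I_W\le TJ$.

Let $U$ count the windows in this family with exactly $j$ defectives. This is a binomial variable whose mean tends to infinity, so $\mathbb E|U-\mathbb EU|=o(\mathbb EU)$. Therefore
$$\big(\mathbb P(\text{success})-o(1)\big)\mathbb EU\le\mathbb E\big[U\mathbf 1_{\text{success}}\big]=\pi\sum_W\mathbb P\big(\text{success}\mid|\mathcal K\cap W|=j\big).$$
Substituting (13) proves (12). □

*Part 1.* Put $y=\sqrt{\ln n/w}$, so that $1\le y\le\sqrt{\ln n}$. Choose $y_0$ with $4e^{-y_0}\le\theta/8$. If $y\le y_0$, the claim follows from the unconstrained converse in Section II, provided that $ce^{cy_0}<1-\theta$.

If $y>y_0$, set
$$\ell=\left\lceil\frac{e^{-y}\ln n}{wp}\right\rceil,\qquad j=\left\lceil\frac{\theta\ln n}{4y}\right\rceil.$$
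For large $n$, we have $e^{-y}\ln n\le\mu\le2e^{-y}\ln n$ and $j\le\ln n$. Hence
$$\pi\ge(\mu/j)^je^{-2\mu}\ge e^{-yj-2\mu}\ge n^{-\theta/2},$$
and Lemma 8 applies. Since $j/(2w)\ge\theta y/8$,
$$\mu J\le2\mu+4we^{-\theta y/8}\le8e^{-\theta y/8}\ln n.$$
Also, $\ell w=n^{1-\theta+o(1)}$, which gives
$$\ln\binom{\ell w}j\ge j\ln\frac{\ell w}j\ge\frac{\theta(1-\theta)\ln^2n}{8y}.$$
Thus (12) yields
$$\mathbb P(\text{success})\le\frac{(64+o(1))\,ye^{-\theta y/8}}{\theta(1-\theta)}\cdot\frac{T}{k\ln n}+o(1).$$
Under (3), with $c\le\theta/16$, this is at most $1024c/(\theta^2(1-\theta))+o(1)$. It is below $1/2$ when $c$ is small enough.

*Part 2.* Put $\rho=\theta/(16C)$, $\ell=\lceil8/(\rho p)\rceil$, and $j=\lceil(1+\rho)\mu\rceil$. Then $\mu\sim8C\ln n/\rho$. Stirling's formula and the inequality $(1+\rho)\ln(1+\rho)-\rho\le\rho^2/2$ give
$$\pi\ge\exp\big(-(1+o(1))\rho^2\mu/2\big)=n^{-\theta/4+o(1)}.$$
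So Lemma 8 applies, with $J\le(1+\rho/2)\ln2$ and $\ln\binom{\ell w}j\sim(1+\rho)\mu\ln(n/k)$. By (12), success with probability $1-o(1)$ requires
$$T\ge(1-o(1))\frac{1+\rho}{1+\rho/2}\,k\log_2\frac nk.$$
Since $(1+\rho)/(1+\rho/2)\ge1+\rho/3$, this proves (4). □

## Appendix E
## Proof of Corollary 1

We check that each family is $C$-wide. For part 1 this is immediate. For the other parts, let $Z$ separate $A$ from $B$ as in Definition 3, with $|A|,|B|\ge s$.

*Regular graphs.* Assume that $|A|\le|B|$. By the definition of conductance, at least $\Phi d|A|$ edges leave $A$. They all end in $Z$, so $|Z|\ge\Phi|A|$. Also, $|A|+|Z|>d$. Hence $\phi(s)\ge\Phi\max\{s,d/2\}$. The function $s/\log_2^2(2s)$ is increasing for $s\ge4$, and therefore
$$\frac{\phi(s)}{\log_2^2(2s)}\ge\frac{\Phi d}{2\log_2^2d}\ge C.$$

*Grids.* For large $n$, we have $w\ge4r$. Put $t=|Z|/r$, and suppose that $t<w/2$. Call a row or column *light* if it contains fewer than $r$ vertices of $Z$. A light line remains connected after $Z$ is deleted. All but at most $t$ rows and $t$ columns are light, so more than $2r$ lines of each kind are light.

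Any two light rows meet a common light column outside $Z$. Every light column meets a light row outside $Z$. Thus the vertices outside $Z$ on light lines all belong to one part, say $A$. It follows that $s\le|B|\le t^2$. We conclude that
$$\phi(s)\ge r\min\{\sqrt s,\,w/2\}.$$
Since $\log_2^2(2s)\le7\sqrt s$, $r\ge7C$, and $w\ge\ln n$, condition (2) holds. □
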